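# Growth Principle in Depth for the Training Dynamics of Deep Neural Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** The embedding principle in depth places the critical points of shallow networks inside the loss landscape of a deep one. Its authors conjectured that training climbs this hierarchy, raising effective depth and width according to the data. We prove a precise form of this conjecture for wide tanh networks of any depth, trained from Xavier initialization by gradient flow with small weight decay. The network first fits a linear model. Its neurons then turn nonlinear one at a time, and between these events it rests at lifts of shallower networks. As the width $m$ grows, the trajectory converges to a deterministic finite-dimensional growth process, for as long as that process meets explicit regularity conditions. Moving to another layer takes time of order $m/\log m$, whereas adding the next neuron in the same layer takes time of order $m/\log^2 m$. The first step is decided by one cubic statistic of the data. For weakly nonlinear data we verify regularity along the whole run: the effective depth passes through $0,1,\dots,D$ and stays at $D$ forever, and every $D$ up to the number of hidden layers occurs for suitable labels.

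**Keywords:** deep learning, training dynamics, embedding principle, effective depth.

## 1 Introduction

A deep network contains shallower ones, because a layer whose neurons work in the linear range of the activation can be merged with the next. Bai, Luo, Xu and Zhang [1] showed that critical points of shallow networks survive in deep networks in this form. They also observed that training stagnates near such lifted points and that the number of nonlinear layers tends to rise gradually. In their Section 6.3 they conjectured that a suitably initialized large network adapts its effective depth and width to the data.

The existence of lifted critical points does not settle this question. One must show that a randomly initialized trajectory reaches them, and explain why only one layer turns nonlinear when it leaves, although all layers are trained together. The argument must then be repeated after the weights have moved far from initialization.

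We do this for wide tanh networks with weight decay. Informally, the result reads as follows.

> ***Growth Principle in Depth:*** *a wide deep network becomes nonlinear one neuron, and hence one layer, at a time. Each layer carries a clock driven by the current residual, and the first clock to run out selects the next layer.*

Theorem 4.1 identifies the plateaus, the orbits between them, the order of the layers and the waiting times. Its hypotheses concern only small networks that do not depend on the width. Corollary 4.2 verifies them for the first transition on general data. Theorem 5.1 verifies them for complete runs through arbitrarily many layers.

The mechanism is that all small neurons of a layer obey the same differential equation. Weight decay contracts them onto a line, along which their amplitudes satisfy $\dot u\approx c(t)u^3$. Differences between the numbers $u^{-2}$ are therefore almost conserved, even while the rest of the network changes completely. The random gaps created at initialization survive and keep all later activations apart.

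Section 2 reviews earlier work and Section 3 fixes notation. Section 4 states the general theory, and Section 5 solves a family of training runs. Sections 6 and 7 discuss the results and their limits. All proofs are in Appendix A.

## 2 Related works

Embeddings of critical points were developed for width in [2, 3] and for depth in [1]. These theorems describe the landscape, as do results on nearly linear layers at minimizers of weight-decayed deep networks [4]. They do not identify the points that training visits.

Stagewise training has been studied for deep linear networks [5]. It has been established for diagonal linear networks [6] and for two-layer ReLU networks on orthogonal data [7, 8]. For deep nonlinear networks, Bantzis, Simon and Jacot [9] analyze the directions of the first escape from the origin, and Rawal and DeWeese [10] determine its duration. Kumar and Haupt [11] propose a neuron-adding algorithm and describe a proof of saddle-to-saddle dynamics throughout training as open. Our analysis begins where the first escape ends, at the linear model, and follows any finite number of regular nonlinear stages.

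Several ingredients have precedents. Ma, Wu and E [12] observed a few neurons emerging from a quiet background. The Alternating Gradient Flows model of Kunin et al. [13] for two-layer networks activates a neuron when an accumulated utility reaches a threshold, and is proved there to be exact for diagonal linear networks. Our layer clocks are analogous to that utility. Zhang, Saxe and Latham [14] explain how superlinear growth separates units. Our linear stage uses the balancedness identities of [15]; see [16] for infinitely wide deep linear networks.

## 3 Preliminaries

**Deep neural networks.** The network has $L$ layers, of which $H=L-1\ge2$ are hidden and have width $m$. With $\sigma=\tanh$ and $f^{[0]}=x\in\mathbb R^d$, put
$$z^{[l]}=W^{[l]}f^{[l-1]}+b^{[l]},\qquad f^{[l]}=\sigma(z^{[l]}),\qquad f_\theta=z^{[L]}\in\mathbb R .$$
Biases may be present or absent. We write $|\cdot|$ for the Euclidean or Frobenius norm and $\|\cdot\|$ for the operator norm.

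**Loss function.** Let $\mathbb E_S$ be the average over $S=\{(x_i,y_i)\}_{i=1}^n$. Training is the flow
$$\dot\theta=-\nabla F(\theta),\qquad F(\theta)=R_S(\theta)+\tfrac\lambda2|\theta|^2,\qquad R_S(\theta)=\tfrac12\mathbb E_S(f_\theta(x)-y)^2 .$$

**Back propagation.** For neuron $j$ in layer $l$, let $\omega_j=(a_j,v_j)$, where $a_j$ holds its incoming weights and bias and $v_j$ its outgoing weights. Let $h_i^{[l]}$ be $f^{[l]}(x_i)$, with a $1$ appended if there are biases, and let $\delta_i^{[l]}=-\partial R_S/\partial z^{[l]}(x_i)$. Holding these vectors fixed in the gradient,
$$\dot\omega_j=-\lambda\omega_j+\nabla_{\omega_j}\sum_i(v_j\cdot\delta_i^{[l+1]})\,\sigma(a_j\cdot h_i^{[l-1]})=B_l\omega_j+\nabla Q_l(\omega_j)+O(|\omega_j|^5).\tag{3.1}$$
Here $G_l=\sum_i\delta_i^{[l+1]}(h_i^{[l-1]})^\top$ and
$$B_l(a,v)=(G_l^\top v,\,G_la)-\lambda(a,v),\qquad Q_l(a,v)=-\tfrac13\sum_i(v\cdot\delta_i^{[l+1]})(a\cdot h_i^{[l-1]})^3 .$$
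The symmetric operator $B_l$ and the quartic form $Q_l$ depend on $\theta$, but are shared by all neurons of the layer.

**Effective depth.** The effective width of a layer is the number of its neurons with $\max_i|z_j(x_i)|>\varepsilon$. The effective depth is the number of hidden layers of positive effective width. The other layers are linear on the data up to relative error $\varepsilon^2$. Statements about these quantities are meant for every sufficiently small fixed $\varepsilon>0$.

## 4 Theory of the Growth Principle in Depth

We let $m\to\infty$ with the data, $L$ and $\lambda$ fixed.

**Assumption 4.1.**

(i) $\mathbb E_Sx=0$ and $\mathbb E_Sy=0$. The matrix $\Sigma=\mathbb E_Sxx^\top$ is invertible, and $\nu=\mathbb E_Syx^\top\ne0$.

(ii) Initial biases are zero. Initial weights are independent, with law $N(0,\kappa_l^2/m)$ in layer $l$, where $\kappa_l\in[1/\kappa,\kappa]$ for a fixed $\kappa$.

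(iii) $0<\lambda<\lambda_0$, with $\lambda_0$ from Lemma 4.1.

Condition (ii) includes Gaussian Xavier initialization [17], whose variance is $2/(\text{fan-in}+\text{fan-out})$.

### 4.1 Skeletons and lifts

**Definition 4.1 (skeleton).** A skeleton of type $w\in\mathbb Z_{\ge0}^H$ is a fully connected network with $w_l$ tanh units and one linear unit in hidden layer $l$. Its parameters are denoted by $\vartheta$ and its objective, including weight decay, by $F_w$.

Layers with $w_l=0$ are linear. Merging them as in [1] gives a shallower network with the same outputs.

**Definition 4.2 (lift).** Match the tanh units with a set $A$ of *active* neurons of the wide network. In each layer choose a unit vector $\pi_l\in\mathbb R^m$ supported outside $A$, called the *profile*. Let $J_l:\mathbb R^{w_l+1}\to\mathbb R^m$ send each tanh unit to plus or minus the basis vector of its neuron, and the linear unit to $\pi_l$. Let $J_0,J_L$ be identities. The lift $\iota(\vartheta)$ has weights $J_lW^{[l]}J_{l-1}^\top$ and biases $J_lb^{[l]}$.

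A lift spreads the linear unit over the inactive neurons. If every coordinate of the profile is small, each of these neurons works in the linear range of tanh.

**Definition 4.3 (stability and rates).** Let $\vartheta$ be a critical point of $F_w$, and let $\omega_l^\circ$ be the weights of its linear unit in layer $l$, so that $B_l\omega_l^\circ=0$. Layer $l$ is *live* if $\omega_l^\circ\neq0$. Its *rate* is then
$$r_l=16\,Q_l(\omega_l^\circ)/|\omega_l^\circ|^2 .$$
The point $\vartheta$ is *stable* if:

- (S1) $\nabla^2F_w(\vartheta)$ is positive definite;
- (S2) in every live layer, $B_l$ is negative definite on $(\omega_l^\circ)^\perp$. Equivalently, the second singular value of $G_l$, if there is one, is less than $\lambda$.

### 4.2 The growth process

For a row vector $\xi$, put
$$R(\xi)=\tfrac12\mathbb E_S(\xi x-y)^2,\qquad E(\xi)=R(\xi)+\tfrac{\lambda L}2|\xi|^{2/L}.$$
Let $\xi_\lambda$ minimize $E$, and set $\varsigma=|\xi_\lambda|^{1/L}$. Let $\vartheta_0$ be the skeleton of type $0$ with $W^{[1]}=\varsigma\xi_\lambda/|\xi_\lambda|$, all other weights equal to $\varsigma$, and zero biases.

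**Lemma 4.1 (linear stage).** (See Appendix A.2 for proof.) *There is $\lambda_0=\lambda_0(\Sigma,\nu,L,\kappa)>0$ such that the following hold for $0<\lambda<\lambda_0$.*

*(i) The minimizer $\xi_\lambda$ is unique and nonzero, and $\vartheta_0$ is a stable global minimizer of $F_0$.*

*(ii) With probability tending to one, $|\theta(t)-\iota(\vartheta_0)|\le m^{-3/4}$ for $\log^2m\le t\le2\log^2m$. Here $\iota$ has no active neurons and has independent uniformly distributed profiles.*

*If $(\Sigma,\nu)$ is multiplied by a positive number, $\lambda_0$ may be multiplied by the same number.*

**Lemma 4.2 (transition).** (See Appendix A.3 for proof.) *Let $\vartheta$ be stable and let $l$ be live with $r_l>0$. Add a tanh unit to layer $l$, obtaining type $w'$. The gradient flow of $F_{w'}$ has a nonconstant solution $\gamma$ with $\gamma(-\infty)=(\vartheta,0)$. It is unique up to a time shift and the sign of the new unit, and it converges to a critical point with a smaller objective. Linear units that vanish at $\vartheta$ vanish along $\gamma$.*

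**Definition 4.4 (growth process).** Start at $\vartheta_0$, with time $s_0=0$ and clocks $\Lambda_l=0$. Call the current point $\vartheta_k$ *regular* if:

- it is stable;
- all live layers have nonzero rates;
- at most one layer attains
$$\Delta_k=\min\{(1-\Lambda_l)/r_l:\ l\text{ live},\ r_l>0\}.$$

A regular point with no positive rate is *terminal*. At any other regular point, let $l_{k+1}$ be the minimizing layer and $\gamma_{k+1}$ its transition. Set
$$s_{k+1}=s_k+\Delta_k,\qquad \Lambda_l\leftarrow\Lambda_l+r_l\Delta_k\quad(l\text{ live}),\qquad\vartheta_{k+1}=\gamma_{k+1}(+\infty).$$

This process is deterministic and does not involve $m$. By induction, after step $k$ the clock of layer $l_k$ equals $1$ and every other live clock is below $1$. Hence $\Delta_k=0$ exactly when $k\ge1$ and $l_{k+1}=l_k$.

### 4.3 Growth Principle in Depth

Write $\rho_A(\theta)=\max_{j\notin A}|\omega_j|$.

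**Theorem 4.1 (growth principle in depth).** (See Appendix A.5 for proof.) *Let Assumption 4.1 hold, and suppose that $\vartheta_0,\dots,\vartheta_{K-1}$ are regular and not terminal. With probability tending to one there are times $\log^2m=T_0<T_1<\dots<T_K$ and distinct neurons $j_k$ in layers $l_k$ with the following properties. Put $A_k=\{j_1,\dots,j_k\}$, let $d_k$ be the distance from $\theta(t)$ to the lifts of $\vartheta_k$ with active set $A_k$, and let $M_m$ be any sequence tending to infinity.*

*(i) **Transitions.** For $1\le k\le K$ there is a lift $\iota$ with active set $A_k$ such that, uniformly for $t$ in bounded intervals,*
$$|\theta(T_k+t)-\iota(\gamma_k(t))|\to0,\qquad \rho_{A_k}(\theta(T_k+t))\le m^{-1/2+o(1)} .$$

*(ii) **Plateaus.** For $k<K$, we have $d_k+\rho_{A_k}\to0$ uniformly on $[T_k+M_m,\,T_{k+1}-M_m]$.*

*(iii) **Times.** We have $T_k=(s_k+o(1))\,m/\log m$. If $l_{k+1}=l_k=l$, then*
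$$(T_{k+1}-T_k)\,\frac{\log^2m}{m}$$
*converges in law to an exponential variable with mean $1/(w_lr_l)$, evaluated at $\vartheta_k$.*

*(iv) **End of training.** If $\vartheta_K$ is terminal, then $d_K+\rho_{A_K}\to0$ uniformly on $[T_K+M_m,\infty)$.*

On each plateau, Lemma A.1 shows that $\nabla F(\theta)\to0$ and that $f_\theta$ converges locally uniformly to the output function of $\vartheta_k$.

**Corollary 4.1 (one layer at a time).** (See Appendix A.6 for proof.) *On the plateau of a regular $\vartheta_k$, the effective depth is the number of distinct layers among $l_1,\dots,l_k$. From one regular plateau to the next it never decreases and rises by at most one. Each rise is preceded by a plateau of length of order $m/\log m$.*

The first step can be read directly from the data. Put
$$\zeta=\xi_\lambda x/|\xi_\lambda|,\qquad\chi=\mathbb E_S\big[(\xi_\lambda x-y)\,\zeta^3\big].$$

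**Corollary 4.2 (the first nonlinear layer).** (See Appendix A.6 for proof.) *Let Assumption 4.1 hold, with $\chi>0$ and $\varsigma\ne1$. Then Theorem 4.1 applies with $K=1$. The selected layer is $l_1=H$ if $\varsigma>1$ and $l_1=1$ if $\varsigma<1$, and*
$$T_1=(1+o(1))\,\frac{3}{8\chi\,\varsigma^{L+2l_1-2}}\cdot\frac m{\log m}.$$
*The critical point $\vartheta_1$ has effective depth exactly one. If instead $\chi<0$, then $\vartheta_0$ is terminal.*

Positive $\chi$ means that the target saturates relative to its linear fit. For example, take $d=1$, inputs with at least two distinct nonzero absolute values, and $y=x\phi(|x|)$ with $\phi$ positive and strictly decreasing. Then $\chi>0$ for small $\lambda$.

## 5 Solvable training runs

We now verify regularity over many stages for data of small amplitude. Fix $S$ and $\lambda$ satisfying Assumption 4.1, with $\chi>0$ and $\varsigma\neq1$. If the network has biases, assume also that $S$ is invariant under $(x,y)\mapsto(-x,-y)$.

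For $\eta>0$ and $\beta\ge0$, train with weight decay $\eta^2\lambda$ on
$$S^{\eta,\beta}=\{(\eta x_i,\ \eta y_i-\eta^{-1}\beta y_i')\}_{i=1}^n .$$
Here $y'$ is the residual of $\zeta^5$ after projection onto polynomials in $x$ of degree at most three, scaled so that $\mathbb E_S[y'\zeta^5]=1$. When $\beta>0$ we assume that this residual is nonzero, which holds for $d=1$ with six distinct inputs. The new problem satisfies Assumption 4.1 and has the same $\xi_\lambda$.

Put $g_l=\varsigma^{2l}$. List the hidden layers as $\ell(1),\dots,\ell(H)$ in order of decreasing $g_l$, and let $Z_D=\sum_{i\le D}g_{\ell(i)}$. The number $\chi$ always refers to $S$.

**Theorem 5.1 (complete growth in depth).** (See Appendix A.7 for proof.) *Let $1\le D\le H$, and suppose that*
$$\beta\big(Z_D-\tfrac25g_{\ell(D)}\big)<\chi,\qquad\text{and}\qquad\chi<\beta Z_D\ \text{ if }D<H.$$
*For every sufficiently small fixed $\eta$, the growth process is regular, selects layers $\ell(1),\dots,\ell(D)$ in this order, and then terminates. Hence, with probability tending to one, the successive plateaus have effective depths $0,1,\dots,D$, and the last lasts forever.*

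For $\beta=0$ the data are simply a rescaled copy of $S$. All $H$ layers then turn nonlinear in succession, with
$$s_k=\frac{3+O(\eta^2)}{8\eta^4\chi\,\varsigma^{L-2}g_{\ell(k)}} .$$
Varying $\beta$ gives every final depth $D$ with the same architecture, inputs, initialization law and weight decay. The labels alone decide the depth. They can also make the network grow in width first.

**Theorem 5.2 (growth in width).** (See Appendix A.7 for proof.) *If $3\beta g_{\ell(1)}>10N\chi$ and $\eta$ is sufficiently small, then $\vartheta_0,\dots,\vartheta_N$ are regular and the first $N$ transitions all occur in layer $\ell(1)$.*

## 6 Discussion

### 6.1 Growth in width and in depth

When a neuron activates, the next neurons in its layer are within a relative distance of order $1/\log m$ from their own thresholds. Other layers are a constant fraction away. The network therefore keeps widening the current layer while that layer is live and has a positive rate. Only afterwards does it turn to another layer. This gives a dynamical reason why a deep network can pass through several plateaus of a shallow one.

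Corollary 4.2 places the first nonlinear layer at one end of the network. The experiments of [1] found it in the last hidden layer on synthetic data and in the first on Iris. This agreement is only qualitative, since those experiments lie outside our setting.

### 6.2 Limits of the results

The conjecture in [1] was made without weight decay. We allow arbitrarily small $\lambda>0$, but not $\lambda=0$, and our plateaus are critical for the regularized objective. We do not claim that regularity is generic at later stages. In particular, (S2) excludes the opening of a second linear channel through a layer. A terminal point need not fit the data well. Finally, the time scales are separated only by logarithmic factors, so activations may overlap at moderate widths.

## 7 Conclusion

For wide tanh networks with weight decay, the hierarchy of lifted shallow networks governs the training trajectory itself. Along every regular run, nonlinearity appears one neuron at a time, in an order set by the data. When the run terminates, the learned function converges, as the width grows, to that of a fixed finite network whose depth was selected during training.

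## Appendix A Proofs

Positive constants $c,C,\mu$ may change between occurrences and never depend on $m$. We use four classical facts.

1. A bounded gradient trajectory of a real-analytic function converges [18].
2. Suppose that the linearization of a smooth gradient flow at an equilibrium has one zero eigenvalue and otherwise negative ones. There is a local center curve, of any prescribed finite smoothness, containing all solutions that remain nearby for $t\le0$. A curve tangent to the kernel, along which the vector field is $O(\alpha^3)$ at distance $\alpha$, agrees with it up to $O(\alpha^3)$ [19, 20].
3. For $m$ independent standard Gaussians $X_j$ and fixed $i$, the $i$-th largest $X_j^2/2$ is $(1+o(1))\log m$ in probability. Its gap to the next converges in law to an exponential variable with mean $1/i$ [21].
4. A smooth function that is even in each of some variables is a smooth function of their squares [22].

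### A.1 Two basic estimates

Let $F_A$ be the objective of the wide network in which all neurons outside $A$ have the identity activation. It is invariant under orthogonal transformations of these neurons within each layer.

A lift $\iota$ is a linear isometry with $F_A\circ\iota=F_w$. Its range is the fixed space of the symmetries $2J_lJ_l^\top-I$, so it maps the gradient flow of $F_w$ to that of $F_A$. At a lift, an inactive neuron has weights $\pi_{l,j}\omega_l^\circ$. Here $\omega_l^\circ$ is identified with its image under $J_{l-1}$ and $J_{l+1}$, which we call the lifted linear unit.

On a ball $|\theta|\le C$, the vectors $h,\delta$ and the function $F_A$ have derivatives up to order three bounded uniformly in $m$ and $A$. This follows from the chain rule, because coordinatewise maps with bounded derivatives have dimension-free bounds in $\ell^2$.

In the network of $F_A$, let $\varphi_j(x)$ be the derivative of the output with respect to the output of neuron $j$. Let $q_A$ be the $\ell^6$ norm of all $z_j(x_i)$ and $\varphi_j(x_i)$ with $j\notin A$.

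**Lemma A.1 (linearizing small neurons).** *If all $\|W^{[l]}\|$ and $|b^{[l]}|$ are bounded, then the outputs, the vectors $h,\delta$ and the objective gradients of the networks of $F$ and $F_A$ differ by at most $Cq_A^3$. If $|\theta|$ is bounded, then $q_A^3\le C\rho_A^2$.*

*Proof.* Use $|\sigma(z)-z|\le|z|^3/3$ and $|\sigma'(z)-1|\le z^2$. Each forward step multiplies the previous error by at most $C$ and adds at most $|z|_{\ell^6}^3$. Each backward step does the same and adds at most $|z|_{\ell^6}^2|\varphi|_{\ell^6}$, plus a constant times the forward error. These norms run over inactive neurons. Gradients are sums of $n$ products $\delta h^\top$, which proves the first claim.

For the second, $|z_j|+|\varphi_j|\le C|\omega_j|$ and $\sum_j|\omega_j|^2\le2|\theta|^2$. ∎

The same proof applies to any bounded set of inputs, and to activations between $\sigma$ and the identity.

**Lemma A.2 (stability of a plateau).** *Let $\vartheta$ be stable, let $\mathcal M$ be the set of its lifts with active set $A$, and put $d=\operatorname{dist}(\theta,\mathcal M)$. On $\mathcal M$, the Hessian of $F_A$ is positive semidefinite, and it is at least $2\mu$ in normal directions. When $d$ is below a small constant,*
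$$F_A(\theta)\ge F_w(\vartheta)+\tfrac\mu2d^2,\qquad \dot d\le-\mu d+C\rho_A^2,$$
*where $\dot d$ is the upper right derivative along training.*

*Proof.* Rotate each profile to a basis vector, so that the skeleton is a subnetwork. Call the remaining neurons extra. Their weights vanish, so to second order an extra neuron changes $R_S$ only by $-v^\top G_la$. The Hessian is therefore the direct sum of $\nabla^2F_w(\vartheta)$, one copy of $-B_l$ for each extra neuron, and $\lambda I$ on weights joining two extra neurons.

If layer $l$ is not live, $-B_l$ is a principal block of $\nabla^2F_w(\vartheta)$ and is positive definite. If it is live, (S2) leaves only the null direction $\omega_l^\circ$. That direction is tangent to $\mathcal M$, since it comes from rotating the profile. This gives the gap $2\mu$.

For a nearest point $\bar\theta\in\mathcal M$, the vector $\theta-\bar\theta$ is normal. Taylor's formula gives the first inequality, and also $\langle\nabla F_A(\theta),\theta-\bar\theta\rangle\ge\mu d^2$. Lemma A.1 then gives the second. ∎

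### A.2 Proof of Lemma 4.1

First consider the flow $\theta^{\rm lin}$ of $F_\emptyset$ from the same initial point, with $\lambda\le1$. Its biases stay zero because the data are centered. Write $W_l=W^{[l]}$ and $\xi=W_L\cdots W_1$.

With probability tending to one, initially $\|W_l\|\le3\kappa$, $|W_L\cdots W_2|\ge c$ and $|\xi|\le m^{-1/4}$. Condition on this event. It is invariant under orthogonal transformations of each hidden layer.

Differentiation shows that $D_l=W_{l+1}^\top W_{l+1}-W_lW_l^\top$ equals $e^{-2\lambda t}D_l(0)$, and that
$$\dot\xi=-\nabla R(\xi)\,\mathcal K-L\lambda\xi,\qquad \mathcal K=\sum_l|W_L\cdots W_{l+1}|^2\,(W_{l-1}\cdots W_1)^\top(W_{l-1}\cdots W_1).$$

*Bounds independent of $\lambda$.* Put $N=|W_L|^2$. The identities for $D_l$ give $\|W_l\|^2=N+O(1)$. Substituting them repeatedly into $\xi\xi^\top$ gives
$$|\xi|^2=N^L+O\big((N+1)^{L-1}\big).$$
So all operator norms, and hence $\ddot\xi$, are bounded while $R(\xi)\le R(0)+1$.

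Initially $\nabla R=-\nu+o(1)$ and $\mathcal K\succeq|W_L\cdots W_2|^2I$. Thus $\xi$ enters
$$\mathcal C=\{\xi:R(\xi)\le R(0)-c_1\}$$
in bounded time, for a constant $0<c_1<(R(0)-\min R)/2$. On $\partial\mathcal C$ we have $|\nabla R|\ge c$ and $|W_L\cdots W_2|\ge|\xi|/\|W_1\|\ge c$. There $\dot R\le-c+C\lambda$, so $\mathcal C$ is invariant for small $\lambda$.

The set $\mathcal C$ is compact and convex and avoids $0$. For small $\lambda$, the function $E$ is strongly convex on it and takes a value below $R(0)-c_1$. Hence $E$ has a unique global minimizer, in the interior of $\mathcal C$. This fixes $\lambda_0$.

*Stability of $\vartheta_0$.* Near $\vartheta_0$ use the coordinates $\xi$, $b$ and $\alpha_l=\log(|W_l|/|\xi|^{1/L})$, where $\sum_l\alpha_l=0$. Then
$$F_0=E(\xi)+\tfrac\lambda2|\xi|^{2/L}\sum_l(e^{2\alpha_l}-1)+\tfrac\lambda2|b|^2+\tfrac12f_\vartheta(0)^2,$$
which gives (S1). Each $G_l$ has one row, which gives (S2). The arithmetic-geometric mean inequality gives $F_0\ge E(\xi)$ everywhere, so $\vartheta_0$ is a global minimizer.

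*Convergence.* If $W_{l+1}$ is exponentially close to rank one, so is $W_lW_l^\top$, and hence so is $W_l$. Starting from the row $W_L$, we obtain
$$W_l=|\xi|^{1/L}\pi_l(t)\pi_{l-1}(t)^\top+O(e^{-ct})$$
in operator norm. Here the $\pi_l(t)$ are unit vectors, $\pi_L=1$ and $\pi_0=\xi^\top/|\xi|$. Consequently
$$\dot\xi=-\nabla E(\xi)\,|\xi|^{2-2/L}\big(I+(L-1)\pi_0\pi_0^\top\big)+O(e^{-ct}).$$
Thus $\dot E\le-c|\nabla E|^2+Ce^{-ct}$, and $\xi\to\xi_\lambda$ exponentially.

The trajectory is now exponentially close in operator norm to lifts of $\vartheta_0$, where the vector field vanishes. Its velocity is therefore exponentially small, and it converges exponentially in operator norm to one lift $\iota(\vartheta_0)$. Orthogonal invariance makes the limiting profiles independent and uniform. For $t\ge\log^2m$, the Frobenius error is at most $C\sqrt m\,e^{-ct}=o(m^{-1})$.

Multiplying $(\Sigma,\nu,\lambda)$ by one positive number only rescales time in this flow. This gives the last assertion of the lemma.

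*Comparison with tanh.* Along $\theta^{\rm lin}$, the vectors $z^{[l]}(x_i)$ and $\varphi^{[l]}(x_i)$ have bounded norms and uniform directions. Thus $\mathbb E\,q_\emptyset^6\le Cm^{-2}$. By Markov's inequality, with probability tending to one,
$$\int_0^{2\log^2m}q_\emptyset(\theta^{\rm lin})^3\,dt\le m^{-4/5}.$$
The Hessian of $F_\emptyset$ is Lipschitz with respect to the operator norms of the layers. It is positive semidefinite at the limit, by Lemma A.2. While $e=|\theta-\theta^{\rm lin}|\le1$, Lemma A.1 therefore gives
$$\dot e\le C\big(\exp(-ct)+e\big)e+Cq_\emptyset(\theta^{\rm lin})^3 .$$
Apply Gronwall's inequality up to the first time that $e=m^{-3/4}$. It gives $e\le Cm^{-4/5}$ throughout $[0,2\log^2m]$. ∎

### A.3 Proof of Lemma 4.2

The Hessian at $(\vartheta,0)$ is $\nabla^2F_w(\vartheta)\oplus(-B_l)$. It is positive semidefinite with a one-dimensional kernel.

Give the new unit the weights $\omega_l^\circ\sin\alpha$ and the linear unit the weights $\omega_l^\circ\cos\alpha$. This curve is tangent to the kernel. If the new unit were linear, it would consist of critical points of equal value. With tanh, we have along it
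$$\nabla F_{w'}=O(\alpha^3),\qquad F_{w'}=F_w(\vartheta)-Q_l(\omega_l^\circ)\alpha^4+O(\alpha^6).\tag{A.1}$$
By Fact 2 the same expansion of $F_{w'}$ holds on the center curve. Since $Q_l(\omega_l^\circ)>0$, both halves of that curve are outgoing orbits.

Fact 2 also gives a statement that we use below: *apart from the equilibrium, these are the only solutions that stay near $(\vartheta,0)$ for all $t\le0$.* Changing the sign of the new unit exchanges them. They converge by coercivity and Fact 1.

A linear unit that vanishes at $\vartheta$ solves $\dot\omega=B(t)\omega$, with $B(t)$ negative definite near $t=-\infty$. It tends to zero there, so it vanishes identically. ∎

### A.4 The clock of a layer

In the next lemma the coefficient $c(t)$ is exactly the same for all neurons. This is what preserves the small gaps between them.

**Lemma A.3 (common clock).** *On an interval starting at $t_0$, let $B(t)$ be symmetric operators and $Q_t$ quartic forms, continuous in $t$ and bounded by $C_0$. Let $\dot{\bar\omega}=B\bar\omega$, with $C_0^{-1}\le|\bar\omega|\le C_0$. Suppose that $B\preceq-\mu$ on $\bar\omega^\perp$, except on a set $\mathcal B$ of times of measure at most $C_0$.*

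*There are $\varepsilon_2,C>0$, depending only on $C_0$ and $\mu$, and a function $c(t)$ satisfying*
$$\big|c-4Q(\bar\omega)/|\bar\omega|^2\big|\le C|B\bar\omega|,$$
*with the following property. Let $|\dot\omega-B\omega-\nabla Q(\omega)|\le C_0|\omega|^5$, and write $\omega=u\bar\omega+\omega^\perp$ orthogonally. If $\epsilon=|\omega^\perp(t_0)|\le\varepsilon_2$, then for as long as $|u|\le\varepsilon_2$,*
$$|\omega^\perp|\le C\big(|u|^3+\epsilon e^{-\mu(t-t_0)/4}\big),\qquad|\dot u-cu^3|\le C\big(|u|^5+\epsilon e^{-\mu(t-t_0)/4}\big).$$

*Proof.* Put $\mathcal N=\dot\omega-B\omega$, and let $\Pi$ project onto $\bar\omega^\perp$. Differentiating the decomposition and the orthogonality relation gives
$$\dot u=\frac{2\langle B\bar\omega,\omega^\perp\rangle+\langle\mathcal N,\bar\omega\rangle}{|\bar\omega|^2},\qquad\dot\omega^\perp=\mathcal L\omega^\perp+\Pi\mathcal N,\qquad\mathcal Lp=Bp-\frac{2\langle B\bar\omega,p\rangle}{|\bar\omega|^2}\bar\omega .$$
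For $p\perp\bar\omega$ we have $\langle\mathcal Lp,p\rangle=\langle Bp,p\rangle$.

Let $\dot{\bar p}=\mathcal L\bar p+\Pi\nabla Q(\bar\omega)$, with $\bar p(t_0)=0$. Then $\bar p$ stays orthogonal to $\bar\omega$, and the hypothesis on $B$ makes it bounded. Define
$$c=\big(4Q(\bar\omega)+2\langle B\bar\omega,\bar p\rangle\big)/|\bar\omega|^2,\qquad\psi=\omega^\perp-u^3\bar p .$$
While $|\omega|$ is below a small constant $\varrho$, we have $\mathcal N=u^3\nabla Q(\bar\omega)+O(|u|^5+\varrho^2|\psi|)$. Hence
$$\dot u=cu^3+O(|u|^5+|\psi|),\qquad\dot\psi=\mathcal L\psi+O(|u|^5+\varrho^2|\psi|).$$

Let $Y=|\psi|\exp\big(-(C_0+\mu)\operatorname{meas}(\mathcal B\cap[t_0,t])\big)$, which is comparable to $|\psi|$. For small $\varrho$,
$$\dot Y\le-\tfrac\mu2Y+C_1|u|^5,\qquad\Big|\frac d{dt}|u|^5\Big|\le C\varrho^2(|u|^5+Y).$$
After decreasing $\varrho$, the function $X=Y-(1+4C_1/\mu)|u|^5$ satisfies $\dot X\le-\mu X/4$. Therefore
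$$|\psi|\le C\big(|u|^5+\epsilon e^{-\mu(t-t_0)/4}\big),$$
and both estimates follow. For small $\varepsilon_2$ they prevent $|\omega|$ from reaching $\varrho$. ∎

### A.5 Proof of Theorem 4.1

**Step 1: thresholds.** Put $t_0=\log^2m$. By Lemma 4.1, $F(\theta(t_0))$ is bounded, so $|\theta(t)|\le C$ for all $t\ge t_0$. Thus (3.1) holds uniformly, and $|\dot\omega_j|\le C|\omega_j|$.

In layer $l$, let $\bar\omega_l$ solve $\dot{\bar\omega}_l=B_l(\theta(t))\bar\omega_l$, starting at $t_0$ from the lifted linear unit of Lemma 4.1. Write $\omega_j=u_j\bar\omega_l+\omega_j^\perp$ and $\epsilon_j=|\omega_j^\perp(t_0)|$. Then
$$\sum_j\big((u_j(t_0)-\pi_{l,j})^2+\epsilon_j^2\big)\le Cm^{-3/2}.$$

Call $\tau_j=u_j(t_0)^{-2}$ the *threshold* of $j$, and call $j$ *leading* if $\tau_j\le m/\sqrt{\log m}$. For leading neurons, $\tau_j=\pi_{l,j}^{-2}+O(m^{3/4})$. A uniform profile is a normalized Gaussian vector. By Fact 3, the ordered thresholds of each layer therefore satisfy
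$$\tau_{(i)}=(1+o(1))\frac m{2\log m},\qquad\frac{2\log^2m}m\big(\tau_{(i+1)}-\tau_{(i)}\big)\Rightarrow\operatorname{Exp}(\text{mean }1/i).\tag{A.2}$$
With probability tending to one, the following also hold in each layer:

- the $K+1$ smallest thresholds are at least $m/\log^3m$ apart;
- there are at most $m\exp(-\sqrt{\log m}/4)$ leading neurons, by the Gaussian tail bound and Markov's inequality.

The rest of the proof is deterministic on this event.

**Step 2: the clock law.** Suppose that Lemma A.3 applies to layer $l$ on $[t_0,t]$, where $t=O(m/\log m)$. Define $\Gamma_l(t)=2\int_{t_0}^tc_l$.

For a nonleading neuron, $t\,u_j(t_0)^2=o(1)$. The lemma gives $u_j(t)=(1+o(1))u_j(t_0)+O(\epsilon_j)$, uniformly in $j$.

For a leading neuron with $m^{-1/2}\le|u_j|\le\varepsilon_2$, it gives
$$\frac d{dt}u_j^{-2}=-2c_l+O(u_j^2)+O\big(m^{3/4}e^{-\mu(t-t_0)/4}\big),\tag{A.3}$$
and hence
$$u_j(t)^{-2}=\tau_j-\Gamma_l(t)+O\Big(m^{3/4}+\int_{t_0}^tu_j^2\Big).\tag{A.4}$$
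The right side is $o(m)$, so the lower bound on $|u_j|$ persists.

Call a neuron *quiet* if $u_j^2\le\log^4m/m$. Nonleading neurons are always quiet. Quiet leading neurons contribute $o(1)$ to $\sum u_j^2$, by the bound on their number. Thus any set $\mathcal J$ of quiet neurons of the layer that contains all nonleading ones satisfies
$$\sum_{\mathcal J}u_j^2=1+o(1),\qquad\sum_{\mathcal J}|\omega_j^\perp|^2=o(1),\qquad\sum_{\mathcal J}\omega_j\omega_j^\top=\bar\omega_l\bar\omega_l^\top+o(1).\tag{A.5}$$

**Step 3: induction hypothesis.** For each regular $\vartheta_k$ we construct a time $S_k=(s_k+o(1))m/\log m$ with the following properties.

- (I1) At $S_k$ we have $d_k=o(1)$ and $\rho_{A_k}\le m^{-1/2+o(1)}$. The active neurons of each layer are those with the smallest thresholds.
- (I2) In every live layer, Lemma A.3 applies on $[t_0,S_k]$ with constants independent of $m$, and all neurons outside $A_k$ are quiet there.
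- (I3) In every live layer, $\Gamma_l(S_k)=(\Lambda_l+o(1))m/(2\log m)$. If $l=l_k$, then also $\Gamma_l(S_k)=\tau_{j_k}+O(m^{3/4})$.

Take $S_0=2t_0$. On $[t_0,S_0]$, the operator $B_l$ is within $O(m^{-3/4})$ of its linear-network value at $\iota(\vartheta_0)$. So $\bar\omega_l=\omega_l^\circ+o(1)$, and (I1)–(I3) hold.

**Step 4: waiting.** Let $\vartheta_k$ be nonterminal. Put $A=A_k$ and $r=r_{l_{k+1}}$. Let $j_*=j_{k+1}$ be the inactive neuron of layer $l_{k+1}$ with the smallest threshold. Write $u_*,\tau_*$ for its amplitude and threshold.

Let $T$ be the first time after $S_k$ at which one of these events occurs:

- (a) $d_k+\rho_A+\sum_{l\text{ live}}\big\|\bar\omega_l\bar\omega_l^\top-\sum_{j\notin A}\omega_j\omega_j^\top\big\|$ reaches $\varepsilon_0$, where the inner sum runs over layer $l$;
- (b) an inactive neuron other than $j_*$ in a live layer reaches the bound defining quietness;
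- (c) $t-S_k$ reaches $(\Delta_k+1)m/\log m$;
- (d) $|u_*|$ reaches $\varepsilon_1$.

We show that (d) occurs first.

Choose $\varepsilon_0$ small, depending on $\vartheta_k$. Before $T$, each live $\bar\omega_l$ is close, up to sign, to the linear unit of a nearest lift. By (S2) and Lemma A.1, Lemma A.3 applies on $[t_0,T]$, with constants independent of $\varepsilon_1$. In the other layers $B_l$ is negative definite, so the weights of inactive neurons decrease in norm.

Let $U(t)=\max_{[S_k,t]}u_*^2$. Then $\rho_A^2\le CU+o(1)$. By Lemma A.2 and (A.5), $d_k$ and the matrix norms in (a) are also at most $CU+o(1)$. This excludes (a) if $\varepsilon_1$ is small. It also gives $\bar\omega_l=\pm\omega_l^\circ+O(U)+o(1)$, and therefore
$$c_l=r_l/4+O(U)+o(1).$$

For small $\varepsilon_1$, each $c_l$ has the sign of $r_l$, and (A.3) gives $\frac d{dt}u_*^{-2}\le-r/4$. It follows that $U=u_*^2$ and
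$$u_*(t)^2\le\frac{4}{r(T-t)},\qquad\int_{S_k}^Tu_*^2\le C\log m.\tag{A.6}$$
Integrating $c_l$, and applying (A.4) to $j_*$, we obtain
$$\Gamma_l(t)=\Gamma_l(S_k)+\big(\tfrac{r_l}2+o(1)\big)(t-S_k)+O(\log m),\qquad\Gamma_{l_{k+1}}(t)\le\tau_*+O(m^{3/4}).\tag{A.7}$$
Thus $t-S_k\le(\Delta_k+o(1))m/\log m$, which excludes (c).

For every other inactive leading neuron in a live layer, we claim that
$$\tau_j-\Gamma_l(t)\ge m/\log^3m-O(m^{3/4}).$$
There are three cases.

- In layer $l_{k+1}$, the claim follows from (A.7) and the threshold gaps.
- In another layer with $r_l>0$, it follows from $\Lambda_l+r_l\Delta_k<1$.
- If $r_l<0$, then $\Gamma_l$ decreases, and the claim holds at $S_k$ by (I3) and the threshold gaps.

By (A.4), $u_j^2\le2\log^3m/m$. This excludes (b).

So $|u_*(T)|=\varepsilon_1$ and $\Gamma_{l_{k+1}}(T)=\tau_*+O(m^{3/4})$. Hence
$$T-S_k=\big(\tfrac2r+o(1)\big)\big(\tau_*-\Gamma_{l_{k+1}}(S_k)\big)+O(m^{3/4}),\tag{A.8}$$
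which tends to infinity.

**Step 5: transition.** Put $A'=A_{k+1}$. In each live layer take as profile the normalized vector $(u_j(T))_{j\notin A'}$. Choose the other profiles arbitrarily; the inactive neurons there have total squared weight $o(1)$. By (A.5),
$$\theta(T)=\iota(\vartheta^{(m)})+o(1)$$
for bounded skeleton parameters $\vartheta^{(m)}$ of type $w'$. In live layers their lifted linear units equal $\bar\omega_l(T)+o(1)$.

Take any convergent subsequence of $\vartheta^{(m)}$, and let $\vartheta(t)$ be the flow of $F_{w'}$ through its limit. On bounded intervals around $T$ we have $\rho_{A'}\le m^{-1/2+o(1)}$, because $|\dot\omega_j|\le C|\omega_j|$. Lemma A.1 and Gronwall's inequality give
$$\theta(T+t)=\iota(\vartheta(t))+o(1)$$
locally uniformly for $t\in\mathbb R$. The backward solution exists for all times because $\theta$ is bounded.

For $t\le0$, Step 4 places $\theta(T+t)$ within $O(\varepsilon_1^2)+o(1)$ of a lift of $\vartheta_k$, with $|\omega_{j_*}|=O(\varepsilon_1)$. Compare the rank-one matrices formed by the inactive neurons in the two descriptions. Their profiles in each live layer agree up to sign and $O(\varepsilon_1)$. So $\vartheta(t)$ is within $O(\varepsilon_1)$ of $(\vartheta_k,0)$, up to sign changes of units. For small $\varepsilon_1$, continuity lets us fix these signs for all $t\le0$ and absorb them into $\iota$.

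The new unit of $\vartheta(0)$ has norm at least $c\varepsilon_1$. By the uniqueness statement in A.3, $\vartheta(t)$ is $\gamma_{k+1}$, up to the sign of that unit and a time shift in a fixed compact interval. This holds along every convergent subsequence. Therefore (i) holds for some $T_{k+1}=T+O(1)$.

The vector $\bar\omega_l$ and the lifted linear unit of $\gamma_{k+1}$ solve linear equations whose coefficients differ by $o(1)$. They too agree, up to sign and $o(1)$, on bounded intervals. Choose $N_m\to\infty$, with $N_m\le\log\log m$, so slowly that these approximations hold for $|t|\le N_m$. Put $S_{k+1}=T_{k+1}+N_m$. This gives (I1).

Suppose that $\vartheta_{k+1}$ is regular, and consider a layer that is live there. It was live at $\vartheta_k$ by Lemma 4.2. Along $\gamma_{k+1}$ its linear unit never vanishes and has a nonzero limit. The contraction in (S2) holds after a time independent of $m$. The transition therefore adds only a bounded amount to the exceptional set in Lemma A.3, which applies up to $S_{k+1}$.

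Between $T$ and $S_{k+1}$ the clocks change by $O(N_m)$. Thus (A.4), (A.7) and (A.8) give (I2) and (I3).

**Step 6: plateaus and times.** On $[S_k,T_{k+1}-M_m]$, statement (ii) follows from Step 4 and (A.6). On the part of the plateau before $S_k$, it follows from $\gamma_k(t)\to\vartheta_k$, or from Lemma 4.1 when $k=0$.

Equation (A.8) and (I3) give the first part of (iii). If $l_{k+1}=l_k=l$, they give
$$T_{k+1}-T_k=\big(2/r_l+o(1)\big)\big(\tau_{(w_l+1)}-\tau_{(w_l)}\big).$$
The second part now follows from (A.2).

**Step 7: end of training.** Let $\vartheta_K$ be terminal, put $A=A_K$, and let $d_K+\rho_A$ be small. Interpolate the activation of the inactive neurons between the identity and tanh, and differentiate the objective. Lemma A.1 gives
$$F-F_A=-\sum_{j\notin A}Q_l(\omega_j)+O\Big((d_K+\rho_A^2)\sum_{j\notin A}|\omega_j|^4\Big),$$
with $Q_l$ evaluated at a nearest lift.

Write $\omega_j=\pi_{l,j}\omega_l^\circ+e_j$, so that $\sum|e_j|^2\le2d_K^2$. We claim that
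$$-Q_l(\omega_j)\ge c|\omega_j|^4-C|e_j|^4 .$$
If $|e_j|$ is a small fraction of $|\omega_j|$, the layer is live and the claim follows from $Q_l(\omega_l^\circ)<0$. Otherwise it holds by taking $C$ large.

Together with Lemma A.2, this gives
$$F(\theta)-F_w(\vartheta_K)\ge c\,(d_K^2+\rho_A^4).$$
The left side is $o(1)$ at $S_K$ and never increases. This proves (iv). ∎

### A.6 Proofs of Corollaries 4.1 and 4.2

At a critical point, (3.1) puts the incoming weights of a tanh unit in the span of the $h_i$. If all its preactivations vanish, then $a=0$, and then $v=0$. So every nonzero tanh unit counts towards the effective width.

Suppose that at a regular $\vartheta_k$ a layer has $w_l>0$, but all its tanh units vanish. If the layer is live, a vanishing unit has the singular Hessian block $-B_l$, contrary to (S1). If it is not live, the output is constant. Then $F_w(\vartheta_k)\ge R(0)>F_0(\vartheta_0)$, although the objective decreases along the process. Corollary 4.1 follows.

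At $\vartheta_0$, the linear unit of layer $l$ has preactivation $\varsigma^l\zeta$ and satisfies
$$|\omega_l^\circ|^2=2\varsigma^2,\qquad v\cdot\delta_i^{[l+1]}=-\varsigma^{L-l}(\xi_\lambda x_i-y_i)/n.$$
Hence $r_l=\frac83\chi\varsigma^{L+2l-2}$. This determines regularity, $l_1$ and $s_1$. The tanh unit of $\vartheta_1$ is nonzero, because its objective is below $\min F_0$. This proves Corollary 4.2. ∎

### A.7 Proofs of Theorems 5.1 and 5.2

**Reduction.** First omit biases. For a skeleton, expand
$$f(\eta x)/\eta=f_1+\eta^2f_3+\eta^4f_5+\cdots,$$
where $f_i$ is homogeneous of degree $i$ in $x$. Since $y'$ is orthogonal to $f_1$ and $f_3$,
$$\eta^{-2}F_w=F^{\rm lin}+\eta^2V_\eta+\text{const},\qquad V_0=\mathbb E_S\big[(f_1-y)f_3+\beta y'f_5\big].$$
Here $F^{\rm lin}$ is the objective on $S$ with all units linear, and $V_\eta$ is smooth in $(\vartheta,\eta^2)$.

Lifting $\vartheta_0$ with arbitrary unit profiles in $\mathbb R^{w_l+1}$ gives a product of spheres $\mathcal T$. By the Hessian computation in Lemma A.2, it is a compact nondegenerate manifold of minima of $F^{\rm lin}$.

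For small $\eta$, the implicit function theorem gives a unique minimizer of $F_w$ on each small normal disc. Write the value of $\eta^{-2}F_w$ there as $\text{const}+\eta^2\hat V_\eta$. Then $\hat V_\eta$ is smooth in the base point and $\eta^2$, with $\hat V_0=V_0|_{\mathcal T}$. Critical points near $\mathcal T$ correspond to those of $\hat V_\eta$, and so do nondegenerate minima. A transition starting at such a point stays within $O(\eta)$ of $\mathcal T$, because its objective decreases.

Let $p_{lj}$ be the squared profile coordinate of a tanh unit, which we call its mass. Put $P_l=\sum_jp_{lj}^2$ and $p_l^\circ=1-\sum_jp_{lj}$. By sign symmetry, a unit vanishes at the minimizer on a disc exactly when its profile coordinate does. By Fact 4, $\hat V_\eta$ is smooth in $p$.

Making one tanh unit linear changes $\hat V_\eta$ by $O(p_{lj}^2)$. The resulting function is independent of $p_{lj}$, by rotation with the linear unit. Thus
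$$\partial\hat V_\eta/\partial p_{lj}=p_{lj}\,\Psi_{lj}(p,\eta)$$
for a smooth function $\Psi_{lj}$.

On $\mathcal T$, layer $l$ transforms the normalized signal by
$$\zeta\mapsto\zeta-\tfrac13\eta^2g_lP_l\,\zeta^3+\tfrac2{15}\eta^4g_l^2\sum_jp_{lj}^3\,\zeta^5+O(\eta^6).$$
Composing these maps and multiplying by $\varsigma^L$ gives
$$\hat V_0=\frac{\varsigma^L}3\Big[-\chi\sum_lg_lP_l+\frac{2\beta}5\sum_{l,j}g_l^2p_{lj}^3+\beta\sum_{l<l'}g_lg_{l'}P_lP_{l'}\Big].$$
Therefore
$$\Psi_{lj}(p,0)=\tfrac23\varsigma^Lg_l\Big[-\chi+\tfrac35\beta g_lp_{lj}+\beta\sum_{l'\ne l}g_{l'}P_{l'}\Big].\tag{A.9}$$

The function $F^{\rm lin}$ is constant along the splitting curve of (A.1). Reading off the coefficient of $\alpha^4$ gives, when $p_l^\circ$ is bounded away from zero,
$$r_l=\tfrac83\eta^4\varsigma^{L-2}g_l\,p_l^\circ\Big(\chi-\beta\sum_{l'\ne l}g_{l'}P_{l'}\Big)+O(\eta^6).\tag{A.10}$$
At every critical point near $\mathcal T$, the matrix $\eta^{-2}G_l$ is within $O(\eta^2)$ of rank one. This uses again that $y'$ annihilates terms of degree at most three. So (S2) holds.

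**Theorem 5.1.** We show inductively that $\vartheta_k$ has one tanh unit of mass $1$ in each of $\ell(1),\dots,\ell(k)$. For this type, with $k\le D$, the bracket in (A.9) is at most
$$-\chi+\beta\big(Z_D-\tfrac25g_{\ell(D)}\big)<0 .$$
Write $p_l=\sin^2\alpha_l$. For small $\eta$, the critical points of $\hat V_\eta$ are exactly those with $p\in\{0,1\}^k$, and $p=(1,\dots,1)$ is a nondegenerate minimum.

During the $k$-th transition the linear units of the earlier layers stay zero. Their tanh units therefore end with mass $1$. The new mass cannot end at $0$, because the objective strictly decreases. It ends at $1$, and (S1) holds.

By (A.10), each remaining layer then has rate
$$r_l=\tfrac83\eta^4\varsigma^{L-2}g_l(\chi-\beta Z_k)+O(\eta^6).$$
For $k<D$ these rates are positive. Rates and clocks are proportional to $g_l$ up to relative error $O(\eta^2)$, so the next layer is $\ell(k+1)$, without a tie. For $k=D<H$ the rates are negative. For $k=H$ no layer is live. Thus $\vartheta_D$ is terminal.

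**Theorem 5.2.** Put $p_*=5\chi/(3\beta g_{\ell(1)})<1/(2N)$. With $k\le N$ tanh units, all in layer $\ell(1)$, the function $\hat V_0$ is a positive multiple of
$$\sum_j\big(-p_j^2+2p_j^3/(3p_*)\big).$$
If $\sum p_j=1$, then $\sum p_j^3\ge(\sum p_j^2)^2\ge\sum p_j^2/N$. So $\hat V_0$ is bounded below there by a positive constant. Since $\hat V_\eta(0)=O(\eta^2)$, no transition ends on that face.

At its endpoint, therefore, each $p_j$ is zero or satisfies $\Psi_j=0$. By (A.9) and the implicit function theorem, each support admits exactly one solution, with nonzero masses $p_*+O(\eta^2)$. Inductively, solutions with smaller support are copies of earlier plateaus, whose objectives are too large. The endpoint has full support, and (A.9) shows that it is a nondegenerate minimum.

By (A.10), layer $\ell(1)$ still has a positive rate. The other rates are positive multiples of $1-\frac53kp_*+O(\eta^2)>0$. The clock of layer $\ell(1)$ equals $1$, so that layer is selected again.

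**Biases.** For symmetric data, $F_w$ is even in $b$. The subspace $b=0$ is invariant, and the Hessian there has no mixed terms between weights and biases. The bias column of each $G_l$ vanishes. By uniqueness of transitions, it remains to check that the bias block of the Hessian is positive definite at the plateaus above.

This block is at least
$$\eta^2\lambda I+\mathbb E_S\big[(f(\eta x)-\eta y+\eta^{-1}\beta y')\,\nabla_b^2f(\eta x)\big].$$
The matrix $\nabla_b^2f(x)$ is odd in $x$, so the term with $y'$ is $O(\eta^4)$. On $\mathcal T$, its linear part is $\zeta\,\nabla_b^2\mathcal S(0)$, where
$$\mathcal S(b)=\varsigma^L\prod_l\Big(p_l^\circ+\sum_jp_{lj}\,\sigma'\big(z_j^{[l]}(0)\big)\Big)$$
is the slope of the network at $x=0$. This slope is largest at $b=0$, so $\nabla_b^2\mathcal S(0)\preceq0$.

Finally, $\nabla E(\xi_\lambda)=0$ gives $\mathbb E_S[(\xi_\lambda x-y)\zeta]=-\lambda\varsigma^{2-L}<0$. The plateaus lie within $O(\eta^2)$ of $\mathcal T$. The bias block is therefore at least $(\eta^2\lambda-O(\eta^4))I$, which is positive definite for small $\eta$. ∎

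## References

[1] Z. Bai, T. Luo, Z.-Q. J. Xu, Y. Zhang. Embedding principle in depth for the loss landscape analysis of deep neural networks. arXiv:2205.13283.

[2] K. Fukumizu, S. Amari. Local minima and plateaus in hierarchical structures of multilayer perceptrons. *Neural Networks* 13, 2000.

[3] Y. Zhang, Z. Zhang, T. Luo, Z.-Q. J. Xu. Embedding principle of loss landscape of deep neural networks. arXiv:2105.14573.

[4] A. Jacot. Bottleneck structure in learned features: low-dimension vs regularity tradeoff. NeurIPS, 2023.

[5] A. Jacot, F. Ged, B. Şimşek, C. Hongler, F. Gabriel. Saddle-to-saddle dynamics in deep linear networks. arXiv:2106.15933.

[6] S. Pesme, N. Flammarion. Saddle-to-saddle dynamics in diagonal linear networks. arXiv:2304.00488.

[7] E. Boursier, L. Pillaud-Vivien, N. Flammarion. Gradient flow dynamics of shallow ReLU networks for square loss and orthogonal inputs. arXiv:2206.00939.

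[8] J. Town, E. Boursier, B. Lewis, M. Englert, R. Lazic. Mildly overparameterized ReLU networks on orthogonal data: incremental learning and implicit bias. arXiv:2605.27097.

[9] I. Bantzis, J. B. Simon, A. Jacot. Saddle-to-saddle dynamics in deep ReLU networks: low-rank bias in the first saddle escape. arXiv:2505.21722.

[10] D. Rawal, M. R. DeWeese. A theory of saddle escape in deep nonlinear networks. arXiv:2605.01288.

[11] A. Kumar, J. Haupt. Learning neural networks by neuron pursuit. arXiv:2509.12154.

[12] C. Ma, L. Wu, W. E. The quenching-activation behavior of the gradient descent dynamics for two-layer neural network models. arXiv:2006.14450.

[13] D. Kunin et al. Alternating gradient flows: a theory of feature learning in two-layer neural networks. arXiv:2506.06489.

[14] Y. Zhang, A. Saxe, P. E. Latham. Saddle-to-saddle dynamics explains a simplicity bias across neural network architectures. arXiv:2512.20607.

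[15] S. Arora, N. Cohen, E. Hazan. On the optimization of deep networks: implicit acceleration by overparameterization. ICML, 2018.

[16] L. Chizat, M. Colombo, X. Fernández-Real, A. Figalli. Infinite-width limit of deep linear neural networks. *Comm. Pure Appl. Math.* 77, 2024.

[17] X. Glorot, Y. Bengio. Understanding the difficulty of training deep feedforward neural networks. AISTATS, 2010.

[18] S. Łojasiewicz. Sur les trajectoires du gradient d'une fonction analytique. *Seminari di Geometria*, Bologna, 1984.

[19] J. Carr. *Applications of Centre Manifold Theory*. Springer, 1981.

[20] A. Vanderbauwhede. Centre manifolds, normal forms and elementary bifurcations. *Dynamics Reported* 2, 1989.

[21] M. R. Leadbetter, G. Lindgren, H. Rootzén. *Extremes and Related Properties of Random Sequences and Processes*. Springer, 1983.

[22] H. Whitney. Differentiable even functions. *Duke Math. J.* 10, 1943.
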